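# The Price of Coupling under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

For finite-sum coupled compositional optimization (FCCO) with $m$ blocks, the MSVR estimator minimizes a $\mu$-Polyak–Łojasiewicz (PL) objective with $O(m\mu^{-1}\epsilon^{-1})$ samples. Strongly convex objectives are usually treated as a special case, and a rate without $m$ has been reported for linear outer gradients. When is the factor $m$ actually needed? We measure the nonlinearity of the outer gradients by $\lambda\in[0,1]$ and show that, up to logarithms, the dimension-free complexity under the PL condition is
$$\frac{1+\lambda^2\min\{m,\lambda/\mu\}}{\mu\epsilon}.$$
The lower bound holds for all randomized algorithms, even with exact Jacobians and a single known convex outer function. For general smooth outer functions, it shows that the MSVR rate is optimal up to a constant when $m\lesssim 1/(\mu\log(1/\mu))$. For convex objectives the overhead is at most polylogarithmic. Coupling therefore separates the PL condition from strong convexity.

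## 1 Introduction

We study the FCCO problem
$$\min_{w\in\mathbb R^d}F(w):=\frac1m\sum_{i=1}^m f_i(g_i(w)),\tag{1}$$
where the outer functions $f_i$ are known and the inner maps $g_i:\mathbb R^d\to\mathbb R^{d'}$ are observed with noise.

Jiang et al. (2022, 2026) track all $m$ inner values with their Multi-block-Single-probe Variance Reduction (MSVR) estimator. Under average smoothness and the $\mu$-PL condition, they obtain a complexity of $O(m\mu^{-1}\epsilon^{-1})$. When every $\nabla f_i$ is linear, they report $O(\mu^{-1}\epsilon^{-1})$ (Jiang et al., 2026, Theorems 8 and 11). Their guarantees for strongly convex objectives are deduced from those for PL objectives. For $m=1$ nothing is lost in this deduction, since both classes have complexity $\Theta(\mu^{-1}\epsilon^{-1})$. This raises a question:

*With many blocks, is the PL condition still as useful as strong convexity, and how far from linear must $\nabla f_i$ be before the number of blocks matters?*

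Our contributions are as follows.

- We prove a lower bound showing that the PL condition can force an algorithm to learn about $\min\{m,\lambda/\mu\}$ different blocks accurately (Theorem 1). This is the main result.
- We match it up to logarithms with a method that estimates the effect of the nonlinearity on a slower time scale (Theorem 2). Up to logarithms, the blocks matter exactly when $\lambda\gg\max\{m^{-1/2},\mu^{1/3}\}$.
- We check, by known multilevel techniques, that convexity of $F$ removes the overhead up to logarithms (Theorem 3).

**Table 1.** Sample complexities. Tildes hide powers of $\log(1/(\mu\epsilon))$.

| Objective | $\nabla f_i$ | Jiang et al. (2026) | Optimal complexity |
|---|---|---|---|
| PL | linear | $O(\mu^{-1}\epsilon^{-1})$ | $\Theta(\mu^{-1}\epsilon^{-1})$ |
| PL | general | $O(m\mu^{-1}\epsilon^{-1})$ | $\widetilde\Theta(\min\{m,\mu^{-1}\}\,\mu^{-1}\epsilon^{-1})$ **(new)** |
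| PL | nonlinearity $\lambda$ | not studied | $\widetilde\Theta\big((1+\lambda^2\min\{m,\lambda/\mu\})\,\mu^{-1}\epsilon^{-1}\big)$ **(new)** |
| PL and convex | general | $O(m\mu^{-1}\epsilon^{-1})$ | $\widetilde\Theta(\mu^{-1}\epsilon^{-1})$ |

## 2 Related Work

### 2.1 Coupled Compositional Optimization

Wang and Yang (2022) obtained $O(m\mu^{-2}\epsilon^{-1})$ under the PL condition. MSVR saves a factor $1/\mu$ by adapting STORM (Cutkosky and Orabona, 2019) to block sampling. Wang and Yang (2025) gave upper and lower bounds for convex FCCO; their lower bounds concern a class of block-coordinate methods.

FCCO is also a case of conditional stochastic optimization. There, Hu et al. (2021) used multilevel Monte Carlo to obtain $\widetilde O(\epsilon^{-1})$ for strongly convex objectives and $\widetilde O(\epsilon^{-4})$ for stationarity, independently of $m$. He and Kasiviswanathan (2023) reduced the bias under higher-order smoothness. Our upper bounds combine STORM with the randomized multilevel estimator of Blanchet and Glynn (2015). Their cases $\lambda\in\{0,1\}$ need no new ideas.

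### 2.2 Lower Bounds

Yue et al. (2023) separated PL from strong convexity for deterministic first-order methods. More recent PL lower bounds are due to Masiha et al. (2026), Ou and Wang (2026), and Peng et al. (2026). These concern single-level problems, which under our assumptions cost only $O(\mu^{-1}\epsilon^{-1})$.

We borrow randomly rotated chains from Carmon et al. (2020) and rarely informative samples from Arjevani et al. (2023). The idea that an answer can betray the data used to compute it comes from adaptive data analysis (Hardt and Ullman, 2014) and from lower bounds for full-batch methods (Amir et al., 2021). We realize this idea inside one fixed smooth PL function, using a Moreau envelope over hidden cones.

## 3 Sample Complexity under the PL Condition

### 3.1 Notations and Assumptions

Write $[m]=\{1,\dots,m\}$ and $F_*=\inf F$. Jacobians are $d\times d'$ matrices, and their errors are measured in the Frobenius norm. Other linear maps carry the operator norm. All implicit constants are absolute.

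**Assumption 1 (Bounded variance and average smoothness).** The samples $g_i(w;\xi)$ and $\nabla g_i(w;\xi)$ are unbiased, have variance at most $1$, and are $1$-Lipschitz in $w$ in mean square.

**Assumption 2 (Nonlinearity $\lambda$).** We have $\nabla f_i(u)=Q_iu+\varphi_i(u)$, where $\varphi_i$ is $\lambda$-Lipschitz. The norms $\|Q_i\|$, $\|Q_ig_i(w)\|$ and $\|\varphi_i(u)\|$ are always at most $1$.

**Remark:** The case $\lambda=0$ is that of linear outer gradients. Taking $\lambda=1$ and $Q_i=0$ gives the general assumptions of Jiang et al. (2026) with unit constants.

**Assumption 3 (PL condition).** We have $F(0)-F_*\le1$ and $\|\nabla F(w)\|^2\ge2\mu\min\{F(w)-F_*,1\}$ for all $w$.

**Remark:** The truncation is needed for a comparison with convexity. A globally Lipschitz function satisfying the untruncated inequality is bounded, and so is constant if it is convex. The inequality in Assumption 3 holds for every convex function that is $\mu$-strongly convex on $\{F\le F_*+1\}$.

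**Definition 1.** A query specifies a block $i$, a point $w$, and a fresh or previously drawn sample $\xi$ of that block. It returns $g_i(w;\xi)$ and $\nabla g_i(w;\xi)$. The *sample complexity* is the smallest worst-case expected number of queries with which a randomized algorithm, knowing all $f_i$, finds $w$ satisfying $F(w)-F_*\le\epsilon$ with probability at least $2/3$. The worst case ranges over all instances and all dimensions.

Throughout, $\mu\le c$ and $\epsilon\le c\mu$ for a small absolute constant $c$. The proofs of Theorems 8 and 11 of Jiang et al. (2026) likewise take $\epsilon\le\mu$.

### 3.2 The Lower Bound

**Theorem 1.** *Under Assumptions 1–3, for every $m\ge1$ and $\lambda\in[0,1]$, the sample complexity is*
$$\Omega\left(\frac1{\mu\epsilon}\left[1+\lambda^2\min\Big\{m,\frac{\lambda}{\mu\log(1/\mu)}\Big\}\right]\right).$$

**Remark:** In the instances giving the second term, all blocks share one convex outer function, the noise is additive, and the Jacobians are exact. These instances also satisfy the untruncated PL inequality if the outer function is allowed to grow quadratically far from the origin.

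**Remark:** By Markov's inequality, the bound also applies to the criterion $\mathbb E[F(w)-F_*]\le\epsilon/3$.

### 3.3 A Matching Method

Let $i$ be uniform on $[m]$, let $\xi,\xi'$ be independent, and put
$$G(w)=\nabla g_i(w;\xi')\nabla f_i(g_i(w;\xi)),\qquad s_i(w)=\mathbb E\,\varphi_i(g_i(w;\xi)).$$
The linear part of $\nabla f_i$ causes no bias, so
$$\nabla F(w)=\mathbb E\,G(w)+\Psi(w),\qquad \Psi(w)=\frac1m\sum_{i=1}^m\nabla g_i(w)\big[\varphi_i(g_i(w))-s_i(w)\big].\tag{2}$$
We track $\mathbb E\,G$ at every step. The remainder $\Psi$ has size and Lipschitz constant $O(\lambda)$, so we refresh it only occasionally, either from a table of all blocks or from fresh blocks. Appendix E gives the stage-wise procedure.

**Theorem 2.** *Let $L=\log(1/(\mu\epsilon))$. Under Assumptions 1–3, the sample complexity is*
$$O\left(\frac1{\mu\epsilon}\Big[1+\lambda^2\min\big\{m,\,(1+\lambda/\mu)L^2\big\}\Big]\right).$$

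**Theorem 3.** *If $F$ is also convex, the sample complexity is $O(L^2/(\mu\epsilon))$ and $\Omega(1/(\mu\epsilon))$.*

**Remark:** Theorems 1 and 2 match up to a constant when $m\le\lambda/(\mu\log(1/\mu))$. For $\lambda=1$ and $m\ge1/\mu$, the complexity is $\widetilde\Theta(\mu^{-2}\epsilon^{-1})$, the rate usually associated with SGD without variance reduction.

## 4 The Hard Instance

The instance is built on a tree whose nodes record the blocks used to reach them. A block points the way onward from a node only if it does not occur in that record. Most blocks are useful at every internal node, which gives the PL condition. An algorithm that has learned fewer than $K$ blocks, however, cannot reach depth $K$.

The difficulty is that an algorithm can average the directions supplied by many blocks, leaving only a faint trace of each. We amplify this trace over logarithmically many links. The cone constraints below prevent the amplification from revealing new directions.

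### 4.1 Nodes and Registers

Fix $K\le\lceil m/2\rceil$ and put $M=2K-1$. Divide the blocks as evenly as possible into $M$ *types*. Type $k$ then contains a fraction $\nu_k\ge1/(2M)$ of the blocks.

For $0\le j\le K$, let $V_j$ be the set of sequences of $j$ distinct types. These sequences are the *nodes*. The children of a node $\sigma$ are the sequences $\sigma k$ with $k\notin\sigma$.

Take integers $\ell\ge2+\log_4M$ and $D\ge2M$, and put $N=K\ell$. A point $x=(x_0,\dots,x_N)$ consists of $N+1$ *registers*. Register $0$ is generation $0$. Generation $j\ge1$ consists of registers $(j-1)\ell+1,\dots,j\ell$, with respective weights
$$\omega_r=1,\ \tfrac12,\ \dots,\ 2^{-(\ell-2)},\ 0.$$
Set $\omega_0=0$. Give every node $v$ an independent uniform *address* $\beta(v)\in[D]$. In each register $r$ of generation $j$, define vectors $z_{r,v}$ for $v\in V_j$ as follows.

- If $\omega_r=0$, the register has an orthonormal basis $\{e_{v,b}:v\in V_j,\ b\in[D]\}$, and $z_{r,v}=e_{v,\beta(v)}$.
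- If $\omega_r>0$, the register is an orthogonal sum of copies of $\mathbb R^D$, called *cells*, indexed by $(\sigma,b)\in V_{j-1}\times[D]$. In each cell, take vectors $(y_{r,\sigma,b,k})_{k\notin\sigma}$ with Gram matrix $I+\omega_r^2\mathbf 1\mathbf 1^\top$, rotated by an independent Haar orthogonal matrix. Put $z_{r,\sigma k}=y_{r,\sigma,\beta(\sigma),k}$.

In both cases,
$$\Big\|\sum_vc_vz_{r,v}\Big\|^2=\sum_vc_v^2+\omega_r^2\sum_\sigma\Big(\sum_kc_{\sigma k}\Big)^2.\tag{3}$$
All inner products between the vectors $z_{r,v}$ are nonnegative.

Let $\mathcal C$ be the set of $r$ for which registers $r-1$ and $r$ belong to the same generation. For $r\in\mathcal C$, define a linear map on the span of the $z_{r-1,v}$ by $A_rz_{r-1,v}=z_{r,v}$. By (3) and $4^{-(\ell-2)}M\le1$,
$$\tfrac12\|h\|\le\|A_rh\|\le\|h\|.\tag{4}$$

### 4.2 The Common Part

Let $P$ be the compact convex set of points $p$ with $p_r=\sum_vc_{r,v}z_{r,v}$ and all $c_{r,v}\ge0$, subject to
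$$p_0=z_{0,\emptyset},\qquad\|p_r\|\le1\quad(0<r<N),\qquad\|p_N\|^2\le12N.$$
A register is *full* if its norm constraint is tight. Register $0$ always counts as full.

Let $n$ be the number of pairs $(r,v)$, which does not depend on $D$. Fix a small absolute constant $\gamma\le1/10$ and put $\eta=\gamma^2/\sqrt n$. Define
$$\Phi(p)=-\tfrac12\|p\|^2-\sum_{r\in\mathcal C}\langle A_rp_{r-1},p_r\rangle+\eta\sum_{r,v}c_{r,v},\qquad E(x)=\min_{p\in P}\big\{\Phi(p)+2\|x-p\|^2\big\}.$$
By (3), the last term of $\Phi$ is at most $\gamma^2\|p\|$. Together with (4), this gives, on $P$,
$$\|p\|^2\le13N,\qquad-\tfrac32\|p\|^2\le\Phi(p)\le-\tfrac12\|p\|^2+\gamma^2\|p\|.\tag{5}$$
Also by (4), the problem defining $E$ is $1$-strongly convex. Its solution $p(x)$ is therefore $4$-Lipschitz, and $\nabla E(x)=4(x-p(x))$.

Given $S\subseteq[M]$, call a node *open* if all its entries lie in $S$, and *closed* otherwise. Define $P_S$ and $E_S$ by also requiring $c_{r,v}=0$ for closed $v$. For closed $v$, let $\tilde z_{r,v}$ be the component of $z_{r,v}$ orthogonal to the open vectors of register $r$. Call $x$ *$S$-typical* if
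$$|\langle x_r,\tilde z_{r,v}\rangle|\le\frac{\eta}{4(M+1)}\quad\text{for all }r\text{ and all closed }v.$$

**Lemma 1.** *If $x$ is $S$-typical, then $p(x)\in P_S$. Hence $E$ and $E_S$ have the same value and gradient at $x$.*

### 4.3 The Block-dependent Part

For a type $k$ and $j\in[K]$, put $r=(j-1)\ell+1$. Define a linear map $U_{k,j}$ from register $r-1$ to register $r$ by
$$U_{k,j}e_{\sigma,b}=\begin{cases}y_{r,\sigma,b,k},&k\notin\sigma,\\0,&k\in\sigma.\end{cases}$$
It has norm at most $\sqrt2$ and does not depend on the addresses.

Fix a finite $(1/100)$-net $\Theta$ in the set of all $K$-tuples of maps between these registers with norms at most $\sqrt2$, using the maximum of the operator norms. The *key* $\theta_k\in\Theta$ is the net point nearest to $(U_{k,j})_j$, with a fixed rule for ties.

Fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/16]$ and $0$ on $[1/8,\infty)$. For $\theta\in\Theta$, define
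$$d_j(x)=\sum_{i=0}^{j-1}(\|x_{i\ell}\|-1)^2+\sum_{r\in\{(j-1)\ell+1,\;j\ell,\;N\}}\|x_r\|^2,$$
$$R_\theta(x)=\sum_{j=1}^K\chi(d_j(x))\,\big\langle\theta^{(j)}x_{(j-1)\ell},\,x_{(j-1)\ell+1}\big\rangle,\qquad R=\sum_k\nu_kR_{\theta_k}.$$

On $\{d_j\le1/8\}$ we have $\|x_{j\ell}\|<1/2$ and $1/2<\|x_{i\ell}\|<3/2$ for $i<j$. These sets are therefore disjoint. On each of them, $\|\nabla d_j\|=2\sqrt{d_j}$ and $\|\nabla^2d_j\|\le2$. It follows that $R_\theta$ and its first two derivatives are $O(1)$.

**Lemma 2.** *If $\|\nabla E(x)\|<1/16$, then either $E(x)\le-3N$, or both $E(x)\ge-2N$ and $\|\nabla E(x)-\gamma\nabla R(x)\|\ge\gamma/10$. Moreover, $R=0$ on $\{E<-2N\}$.*

Finally, we flatten the function below $-3N$ and remove the hidden structure far from the origin. For a large absolute constant $B$, put
$$\psi(t)=\int_{-\infty}^t\min\{1,(s/N+3)_+\}\,ds,\qquad\zeta(x)=\chi\big(\|x\|^2/(BN)\big),$$
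$$W(x)=\zeta(x)\big[\psi(E(x))-2\|x\|^2\big],\qquad\bar F(x)=2\|x\|^2+W(x)-\gamma\zeta(x)R(x).$$

**Lemma 3.** *The function $W$ is $O(1)$-smooth and $O(\sqrt N)$-Lipschitz. We have $\min\bar F=0$ and $\|\nabla\bar F\|^2\ge c_1\bar F/N$ everywhere, for an absolute constant $c_1\in(0,1]$. If $E(x)\ge-2N$ or $\|x\|^2\ge BN/16$, then $\bar F(x)\ge N/4$.*

In the FCCO instance, every query evaluates $W$ exactly, while a sample reveals the key of its block only with small probability.

## 5 Conclusion

We have determined, up to logarithms, how the sample complexity of FCCO under the PL condition depends on the number of blocks and on the nonlinearity of the outer gradients. A polynomial overhead requires both a nonconvex objective and nonlinear outer gradients. Our instances have very large dimensions, so they rule out better dimension-free guarantees but say nothing about a fixed inner dimension $d'$. We also leave the logarithmic factors for large $m$ undetermined.

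## Appendix A. Proof of Lemma 1

Let $p$ minimize $\Phi(p)+2\|x-p\|^2$ over $P_S$. This is a convex program in the coefficients $c_{r,v}\ge0$, $r\ge1$, and the zero coefficients satisfy its norm constraints strictly. Let $\alpha_r\ge0$ be KKT multipliers for these constraints, written as bounds on $\frac12\|p_r\|^2$.

For any node $v$, open or closed, the derivative of the Lagrangian in $c_{r,v}$ is
$$\partial_{r,v}=\langle a_r,z_{r,v}\rangle-\langle p_{r+1},z_{r+1,v}\rangle+\eta,\qquad a_r=(3+\alpha_r)p_r-A_rp_{r-1}-4x_r.$$
The term with $p_{r+1}$ is omitted unless $r+1\in\mathcal C$, and the term with $A_r$ is omitted unless $r\in\mathcal C$. We know that $\partial_{r,v}\ge0$ for open $v$. If the same holds for closed $v$, then $p$ satisfies the KKT conditions over $P$, and the lemma follows.

Fix a closed $v$, and let $O$ be the possibly empty set of its open siblings. By (3),
$$z_{r,v}=\pi_r\sum_{o\in O}z_{r,o}+\tilde z_{r,v},\qquad\pi_r=\frac{\omega_r^2}{1+|O|\omega_r^2}.$$
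The vector $a_r+4x_r$ lies in the span of the open vectors, so
$$\langle a_r,z_{r,v}\rangle=\pi_r\sum_{o\in O}\langle a_r,z_{r,o}\rangle-4\langle x_r,\tilde z_{r,v}\rangle.$$
If $r+1\in\mathcal C$, then $\pi_{r+1}\le\pi_r$. Since $p_{r+1}$ is a nonnegative combination of open vectors,
$$\langle p_{r+1},z_{r+1,v}\rangle=\pi_{r+1}\sum_{o\in O}\langle p_{r+1},z_{r+1,o}\rangle\le\pi_r\sum_{o\in O}\langle p_{r+1},z_{r+1,o}\rangle.$$
Combining these relations with $\pi_r|O|\le M/(M+1)$ and typicality gives
$$\partial_{r,v}\ge\eta+\pi_r\sum_{o\in O}(\partial_{r,o}-\eta)-4\langle x_r,\tilde z_{r,v}\rangle\ge\eta-\frac{M\eta}{M+1}-\frac\eta{M+1}=0.\qquad\blacksquare$$

## Appendix B. Proof of Lemma 2

Write $p=p(x)$ and $s=\|p_N\|$. If $\|x_N\|^2\le1/8$, then (5) and $N\ge2$ give
$$E(x)\ge-\tfrac32(N+s^2)+2(s-\|x_N\|)^2\ge-\tfrac32N-6\|x_N\|^2\ge-2N.\tag{6}$$
Since $d_j(x)\ge\|x_N\|^2$ for every $j$, this proves the last assertion.

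Let $h$ be a nonnegative combination of vectors $z_{r,v}$ from registers that are not full in $p$. Then $p+th\in P$ for small $t>0$. Optimality of $p$ gives $\langle\nabla E(x),h\rangle\le D\Phi(p)[h]$. Dropping the nonpositive terms $-\langle A_rh_{r-1},p_r\rangle$, we obtain
$$\langle\nabla E(x),h\rangle\le-\langle p,h\rangle-\sum_{r\in\mathcal C}\langle A_rp_{r-1},h_r\rangle+\gamma^2\|h\|.\tag{7}$$
Every inner product on the right is nonnegative.

Suppose that $\|\nabla E(x)\|<1/16$, so that $\|x-p\|<1/64$. Inequality (7) has two consequences.

1. The part of $p$ in the non-full registers has norm at most $1/16+\gamma^2<1/8$. To see this, take $h$ to be that part.
2. If $r\in\mathcal C$ and register $r-1$ is full, then register $r$ is full. Otherwise, taking $h=A_rp_{r-1}$ gives $\|h\|<1/8$, contrary to (4).

If register $N$ is full, then $\|p\|^2\ge12N$, and (5) yields $E(x)\le-\frac14\|p\|^2\le-3N$.

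Otherwise, let $j$ be the smallest index for which register $j\ell$ is not full, and put $r=(j-1)\ell+1$. By consequence 2, register $r$ is not full. The function $\sqrt{d_j}$ is $1$-Lipschitz, so consequence 1 gives $\sqrt{d_j(x)}<1/8+1/64<1/4$. Thus (6) applies, and $\chi(d_j)=1$ near $x$.

Now take $h=\sum_k\nu_kU_{k,j}p_{r-1}$ in register $r$. Register $r-1$ is full and has weight zero, so $p_{r-1}=\sum_\sigma c_\sigma z_{r-1,\sigma}$ with $c_\sigma\ge0$ and $\sum_\sigma c_\sigma^2=1$. Hence
$$h=\sum_\sigma c_\sigma\sum_{k\notin\sigma}\nu_kz_{r,\sigma k}.$$
Each $\sigma$ omits at least $K$ types, so $\sum_{k\notin\sigma}\nu_k\ge1/4$. Since $\omega_r=1$, (3) gives $\|h\|\ge1/4$.

The component of $\nabla R(x)$ in register $r$ is $\sum_k\nu_k\theta_k^{(j)}x_{r-1}$. It is within $\sqrt2/64+1/100<1/20$ of $h$, so $\langle\nabla R(x),h\rangle\ge\|h\|/5$. Together with (7), this gives
$$\langle\nabla E(x)-\gamma\nabla R(x),h\rangle\le(\gamma^2-\gamma/5)\|h\|\le-\tfrac\gamma{10}\|h\|.\qquad\blacksquare$$

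## Appendix C. Proof of Lemma 3

**Outer region.** Suppose that $\|x\|^2\ge BN/16$. For large $B$, (5) gives $E(x)\ge0$. With $p=p(x)$, we then have
$$\psi(E(x))-2\|x\|^2=\Phi(p)+2\|p\|^2-4\langle x,p\rangle+\tfrac52N.$$
This function is $O(\sqrt N\|x\|)$, and its gradient $-4p(x)$ is $O(\sqrt N)$ and $16$-Lipschitz. Also, $\|\nabla\zeta\|=O(\|x\|^{-1})$ and $\|\nabla^2\zeta\|=O(\|x\|^{-2})$. None of these constants depends on $B$. Hence
$$|W|=O(\sqrt N\|x\|),\qquad\|\nabla W\|=O(\sqrt N),\qquad\|\nabla^2W\|=O(1)\ \text{ a.e.}$$
For large $B$, it follows that $\|x\|^2\le\bar F\le3\|x\|^2$ and $\|\nabla\bar F\|\ge3\|x\|$. This proves both inequalities of the lemma in this region.

**Inner region.** Here $\bar F=\psi(E)-\gamma R=O(N)$. There are three cases.

- If $E\ge-2N$, then $\psi(E)\ge N/2$, so $\bar F\ge N/4$ for small $\gamma$. Also, $\nabla\bar F=\nabla E-\gamma\nabla R$ has norm at least $\gamma/10$. This follows from Lemma 2 if $\|\nabla E\|<1/16$, and from $\|\nabla R\|=O(1)$ otherwise.
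- If $-3N<E<-2N$, Lemma 2 gives $R=0$ nearby and $\|\nabla E\|\ge1/16$. Thus $\bar F=\frac N2\psi'(E)^2$ and $\|\nabla\bar F\|\ge\psi'(E)/16$.
- If $E\le-3N$, then $\bar F=0$. By (5), this happens at every point of $P$ whose last register is full.

In each case $\bar F\ge0$ and $\|\nabla\bar F\|^2\ge c_1\bar F/N$.

**Smoothness.** We have $0\le\psi''\le1/N$ almost everywhere, and $\psi''(E)$ vanishes when $E>-2N$. When $E\le-2N$, we have $\|\nabla E\|^2=8(E-\Phi(p))=O(N)$. Hence $\psi\circ E$ is $O(1)$-smooth. With the outer estimates, this shows that $W$ is $O(1)$-smooth. Since $W$ is supported in a ball of radius $O(\sqrt N)$, it is $O(\sqrt N)$-Lipschitz. $\blacksquare$

## Appendix D. Proof of Theorem 1

**Step 1: The term $1/(\mu\epsilon)$.** We adapt the standard coin argument (Agarwal et al., 2012). Fix a smooth $\tau$ supported in $[-2,2]$, with $|\tau|,|\tau'|,|\tau''|\le1/2$ and $\tau(w)=c_0w$ on $[-1,1]$, where $c_0>0$. Let $h_0(w)=\mu w^2$ for $|w|\le1/(4\mu)$, continued by its tangent lines. Take
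$$f_i(u)=u,\qquad g_i(w;\xi)=h_0(w)-\xi\tau(w),$$
where $\xi\in\{-1,1\}$ has mean $\pm s$ and $s=3\sqrt{\mu\epsilon}/c_0\le2\mu$.

Then $F$ is convex. It has $F''\ge\mu$ on the quadratic interval and $|F'|=1/2$ outside it, so Assumptions 1–3 hold for every $\lambda$. Moreover, $F(0)-F_*=9\epsilon/4$, and the minimizer has the sign of $\mathbb E\xi$. Every $\epsilon$-optimal point therefore reveals this sign, which requires $\Omega(s^{-2})=\Omega(1/(\mu\epsilon))$ samples.

**Step 2: Realizing $\bar F$ as an FCCO objective.** Let $\lambda>0$, and let $\delta>0$ satisfy $\delta^2BN\le1$. Let $\xi$ equal $\delta^{-2}$ with probability $\delta^2$, and $0$ otherwise. For a block $i$ of type $k$, define
$$g_i(w;\xi)=\big(\delta^2W(w/\delta),\ w,\ \delta\xi\,e_{\theta_k}\big)\in\mathbb R\times\mathbb R^d\times\mathbb R^\Theta.$$
The noise is additive and has variance at most $1$. Only the derivative of the first coordinate varies with $w$. By Lemma 3, Assumption 1 holds with constants $O(1)$.

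Let $H(y)=2\|y\|^2$ for $\|y\|\le1/\lambda$, and $H(y)=4\|y\|/\lambda-2/\lambda^2$ otherwise. All blocks use the outer function
$$f(t,v,u)=\lambda\Big[t+H(v,u)-\gamma\delta^2\sum_{\theta\in\Theta}\chi\big(\|u/\delta-e_\theta\|^2\big)\,(\zeta R_\theta)(v/\delta)\Big].$$
This function does not depend on the addresses or the rotations. The summands have disjoint supports inside the unit ball of $(v,u)$. The last term in the bracket thus has gradient $O(\gamma\delta)$ and Hessian $O(\gamma)$. Consequently $f$ is $O(1)$-Lipschitz and $O(\lambda)$-smooth, and it is convex for small $\gamma$.

Replace $g_i$ by $g_i/C$ and $f$ by $C^{-3}f(C\,\cdot)$, for a large absolute constant $C$, and put $a=C^{-3}$. Assumptions 1 and 2 now hold with $Q_i=0$, and
$$F(w)-F_*=a\lambda\delta^2\bar F(w/\delta)\qquad\text{whenever }\|w\|^2+\delta^2\le\lambda^{-2}.\tag{8}$$
Outside this ball, $\|\nabla F\|\ge2a$ and $F-F_*\ge a>\epsilon$. If $H$ is left quadratic instead, (8) holds everywhere, which gives the variant mentioned after Theorem 1.

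**Step 3: Parameters.** Put
$$N_0=\lfloor ac_1\lambda/(2\mu)\rfloor,\qquad\ell_0=2+\lceil\log_4(2/\mu)\rceil.$$
If $N_0<\ell_0$, the bracket in Theorem 1 is $O(1)$ and Step 1 suffices. Otherwise, take
$$K=\min\{\lceil m/2\rceil,\lfloor N_0/\ell_0\rfloor\},\qquad\ell=\lfloor N_0/K\rfloor,\qquad\delta^2=\frac{5\epsilon}{a\lambda N}.$$
Then $\ell\ge\ell_0\ge2+\log_4M$ and $N_0/2\le N\le N_0$. Since $\lambda\ge\mu$ and $\epsilon\le c\mu$, we also have $\delta^2BN\le1$.

On the ball in (8), Lemma 3 gives
$$\|\nabla F\|^2\ge\frac{ac_1\lambda}N(F-F_*)\ge2\mu(F-F_*).$$
Outside it, $\|\nabla F\|^2\ge4a^2\ge2\mu$. Finally, $F(0)-F_*=O(\epsilon)\le1$. Thus Assumption 3 holds for every choice of addresses and rotations. Also, no point $w$ with $\bar F(w/\delta)\ge N/4$ is $\epsilon$-optimal.

**Step 4: Closed directions are hidden.** For $S\subseteq[M]$, let $\mathcal I_S$ consist of the addresses of the open nodes and all vectors $y_{r,\sigma,b,k}$ with $k\in S$. It determines $E_S$ and the keys $\theta_k$ for $k\in S$. We claim that, for fixed $x$ and closed $v$,
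$$\mathbb E\big[\langle x_r,\tilde z_{r,v}\rangle^2\,\big|\,\mathcal I_S\big]\le4\|x\|^2/D.\tag{9}$$
There are three cases, and in each of them $\|\tilde z_{r,v}\|^2\le2$.

- If $\omega_r=0$, then $\tilde z_{r,v}=e_{v,\beta(v)}$ is conditionally uniform over $D$ orthonormal vectors.
- If $\omega_r>0$ and the parent $\sigma$ of $v$ is closed, then $\tilde z_{r,v}$ lies in the cell $(\sigma,\beta(\sigma))$. This cell is conditionally uniform over $D$ orthogonal cells.
- If $\omega_r>0$ and $\sigma$ is open, the revealed vectors in that cell are exactly those of the open siblings of $v$. By Haar invariance, $\tilde z_{r,v}$ is conditionally uniform on a sphere in a subspace of dimension at least $D-M\ge D/2$.

Each case gives (9).

**Step 5: Simulation.** Consider an algorithm making at most $T=\lfloor K/(10\delta^2)\rfloor$ queries. Let $S_t$ be the set of types for which a nonzero $\xi$ was drawn in the first $t$ queries. In the *ideal run*, query $t+1$ is answered using $E_{S_t}$ in place of $E$ in the definition of $W$.

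Fix the algorithm's random seed and the sequence of draws $\xi$. As long as $S_t\subseteq S$, the ideal run is determined by $\mathcal I_S$. Hence the event $\{S_t=S\}$, and the next query or output on that event, are functions of $\mathcal I_S$.

Call a query or output $w$ made after $t$ queries *bad* if $x=w/\delta$ satisfies $\|x\|^2\le BN$ and is not $S_t$-typical. We apply (9) and Markov's inequality on each event $\{S_t=S\}$, and then take a union bound. The ideal run contains a bad point with probability at most
$$(T+1)\,n\cdot\frac{4BN}D\cdot\frac{16(M+1)^2}{\eta^2}.$$
Choose $D$ so large that this is at most $1/10$. In addition, $\Pr(|S_T|\ge K)\le T\delta^2/K\le1/10$.

Suppose that neither event occurs. At queries with $\|x\|^2\le BN$, the real and ideal answers agree by Lemma 1. At the other queries they agree because $\zeta$ vanishes nearby. The two runs therefore coincide.

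Let $x$ be the rescaled output. If $\|x\|^2>BN$, then $\bar F(x)\ge N/4$. Otherwise $x$ is $S_T$-typical. Since $|S_T|<K$, no node of depth $K$ is open, so Lemma 1 gives $p(x)_N=0$. By (5), $E(x)\ge-\frac32N$, and again $\bar F(x)\ge N/4$. The algorithm thus succeeds with probability at most $1/5$ on the random instance.

An algorithm using at most $T/10$ queries in expectation exceeds $T$ queries with probability at most $1/10$. Its average success probability is then at most $3/10$, so it fails the requirement of Definition 1 on some instance. Finally,
$$T=\Omega(K/\delta^2)=\Omega\left(\frac{\lambda^2}{\mu\epsilon}\min\Big\{m,\frac\lambda{\mu\log(1/\mu)}\Big\}\right).$$
Combining this with Step 1 proves the theorem. $\blacksquare$

## Appendix E. Proof of Theorem 2

By Assumptions 1 and 2, $F$ is $4$-smooth, and $\mathbb E\|\nabla g_i(w;\xi')y\|^2\le2\|y\|^2$ for fixed $y$. Since $\xi$ and $\xi'$ are independent, $G$ has variance $O(1)$ and is $O(1)$-Lipschitz in mean square. Each bracket in (2) has norm at most $\lambda$ and is $2\lambda$-Lipschitz. Hence $\|\Psi\|\le\lambda$, and $\Psi$ is $3\lambda$-Lipschitz.

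**Tracking.** Let $X(w;\xi)$ have variance $O(1)$ and be $O(1)$-Lipschitz in mean square. Let $\alpha\le1$, and consider adaptively chosen points whose consecutive distances are at most $\alpha^2$. Start from an average of $\lceil\alpha^{-2}\rceil$ samples, and apply the STORM update with fresh samples:
$$u_t=X(w_t;\xi_t)+(1-\alpha^2)\big(u_{t-1}-X(w_{t-1};\xi_t)\big).$$
The new noise is conditionally centered and has second moment $O(\alpha^4)$. The mean squared errors thus satisfy $e_t\le(1-\alpha^2)e_{t-1}+O(\alpha^4)$, so $e_t=O(\alpha^2)$. We call this an *$\alpha$-tracker*.

**Multilevel estimator.** For $\delta\le1/2$, put $J=\lceil2\log_2(1/\delta)\rceil$. Draw a uniform block $i$ and a level $l\ge1$ with probability $2^{-l}$. If $l>J$, set $\widehat\Psi(w)=0$. Otherwise, draw $2^l$ samples of $g_i(w)$, let $\bar g_k$ be the mean of the first $k$, and use an independent $\xi'$ to form
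$$\widehat\Psi(w)=2^l\,\nabla g_i(w;\xi')\big[\varphi_i(\bar g_{2^l})-\varphi_i(\bar g_{2^{l-1}})\big].$$
The expectation telescopes, so the bias is at most $\lambda2^{-J/2}\le\delta$. Since $\mathbb E\|\bar g_{2^l}-\bar g_{2^{l-1}}\|^2\le2^{-l}$, the second moment is at most $2\lambda^2J$. The expected cost is $O(J)$.

**One stage.** Suppose that the starting point has gap at most $\Delta\le1$, and let $q\in(0,1)$. Set $\delta=c_2q\sqrt{\mu\Delta}$ for a small absolute constant $c_2$. Take $T=\lceil\Delta\delta^{-3}\rceil$ steps
$$w_{t+1}=w_t-\delta^2z_t/\|z_t\|,$$
staying in place if $z_t=0$, and return a uniformly chosen iterate. Here $z_t$ is a $\delta$-tracker of $\mathbb E\,G$ plus the latest estimate of $\Psi$. If $\lambda\le\delta$, that estimate is zero. Otherwise, put $\alpha=\delta/\lambda$ and use one of two options.

- **Table.** Every $\lfloor\lambda^{-2}\rfloor$ steps, update $\alpha$-trackers of $g_i$, $\nabla g_i$ and $s_i/\lambda$ for all blocks, and substitute them into (2). Each estimated bracket has $L^2$ error $O(\lambda\alpha)$ and $L^2$ norm $O(\lambda)$. By Cauchy–Schwarz, the estimate of $\Psi$ has expected error $O(\lambda\alpha)=O(\delta)$. The cost is $O(m\lambda^2(\delta^{-2}+T))$.
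- **Fresh blocks.** Every $\lfloor1/(\lambda\delta)\rfloor$ steps, average $\lceil J\alpha^{-2}\rceil$ independent copies of $\widehat\Psi$. The expected error is $O(\delta)$. The expected cost is $O(J^2\lambda^2\delta^{-2}(1+\lambda\delta T))$.

Under either option, the iterate moves at most $\alpha$ between refreshes, which changes $\Psi$ by at most $3\delta$. Hence $\mathbb E\|z_t-\nabla F(w_t)\|=O(\delta)$ for all $t$. Smoothness gives
$$F(w_{t+1})\le F(w_t)-\delta^2\|\nabla F(w_t)\|+2\delta^2\|z_t-\nabla F(w_t)\|+2\delta^4.$$
Summing over $t$ shows that the output has $\mathbb E\|\nabla F\|=O(\delta)$. By Markov's inequality, $\|\nabla F\|^2\le\mu\Delta$ with probability at least $1-q$. Assumption 3 then bounds the gap by $\Delta/2$.

Tracking $\mathbb E\,G$ costs $O(\delta^{-2}+T)$. With the cheaper of the two options, the stage therefore costs
$$O\left(q^{-4}\Big(\frac1{\mu\Delta}+\frac1{\mu^{3/2}\Delta^{1/2}}\Big)\Big[1+\lambda^2\min\{m,(1+\lambda/\mu)J^2\}\Big]\right).$$

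**All stages.** Let $k_0=\lceil\log_2(1/\epsilon)\rceil$. For $k=k_0,\dots,1$, run a stage with $\Delta=2^{k-k_0}$ and $q=1/(6k^2)$, starting from the previous output. The failure probabilities sum to less than $1/3$, and $J=O(L)$ in every stage. Since $\sum_kk^82^{-k/2}<\infty$ and $\epsilon\le\mu$, the costs sum to the stated bound. $\blacksquare$

## Appendix F. Proof of Theorem 3

The lower bound is Step 1 of Appendix D, whose instances are convex.

For the upper bound, start from a point with gap at most $\Delta\le1$. Along the gradient flow, Assumption 3 gives
$$\frac d{dt}\sqrt{F-F_*}\le-\sqrt{\mu/2}\,\|\dot w\|.$$
A minimizer therefore lies within distance $\rho=\sqrt{2\Delta/\mu}$ of the starting point.

Take $\delta$ and $J$ as in Appendix E. Run projected SGD on this ball for $\lceil J\delta^{-2}\rceil$ steps, with step size $\rho\delta/J$ and direction $G+\widehat\Psi$. This direction has bias at most $\delta$, second moment $O(J)$, and expected cost $O(J)$.

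The usual bound for convex SGD shows that the averaged iterate has expected gap $O(\rho\delta)=O(c_2q\Delta)$. The gap is thus at most $\Delta/2$ with probability at least $1-q$, at an expected cost of $O(J^2/(q^2\mu\Delta))$. Summing over the stages of Appendix E gives $O(L^2/(\mu\epsilon))$. $\blacksquare$
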